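# The Exact Redundancy of Prediction by Pattern Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Sampled Pattern Matching* (SPM) predictor of Jacquet, Szpankowski and Apostol keeps a fraction $\alpha$ of the longest repeated suffix and takes a majority vote among the symbols that followed it. For $\alpha>\frac12$ and rapidly $\psi$-mixing sources, its redundancy was stated to be $O(n^{-\nu})$ with an unspecified $\nu<\frac12$. We analyze SPM for every $0<\alpha<1$, with no condition on the rate of mixing. For a class that contains all mixing Markov sources we find the exact order of the redundancy. Above a critical fraction $\alpha_c$ it is $\Theta(n^{-\nu})$, where $\nu\in(0,1)$ solves an explicit equation in the Rényi entropies. Below $\alpha_c$ it is $\Theta(1/n)$. For general mixing sources we give a necessary and sufficient condition for polynomial redundancy. Rapid mixing does not imply this condition, so the original statement needs a correction. Finally, on alphabets of at least twelve letters, the best possible worst-case redundancy for mixing sources is $\Theta(1/\sqrt{\log n})$, and SPM attains it.

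**Index Terms:** Universal prediction, pattern matching, longest match, redundancy, Rényi entropy, mixing sources, minimax rates.

## 1 Introduction

A predictor that learns from the past must decide how much context to use. A long context is informative, but it has seldom been seen before. Jacquet, Szpankowski and Apostol [8], building on Ehrenfeucht and Mycielski [1], proposed to use a fixed fraction $\alpha$ of the longest suffix that has occurred earlier. In this paper we determine what this choice costs.

Let $\{X_i\}$ be a stationary source over an alphabet $\mathcal A$ of size $V$. We write $P(w)$ for the probability of a word $w$, and $P(a|w)=P(wa)/P(w)$. An observer who knows $P$ and sees $k$ symbols errs, at best, with probability
$$\pi_k^*=1-\mathbf E\max_a P(a|X_1^k).$$
These numbers decrease to a limit $\pi^*_\infty$. We call $\gamma(k)=\pi_k^*-\pi_\infty^*$ the *memory gap*. The *instantaneous* and the *average redundancy* of a predictor $\hat X_{n+1}$ are
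$$\rho_n=\Pr\{\hat X_{n+1}\ne X_{n+1}\}-\pi_n^*,\qquad r_n=\frac1n\sum_{i=1}^n\rho_i .$$
Like the proof in [8], which estimates $\rho_n$, we treat the prediction of one symbol.

Theorem 1 of [8] assumes that $\alpha>\frac12$ and that the mixing coefficient satisfies
$$n^{1-\alpha}\psi(n^\varepsilon)\to0\quad\text{for every }\varepsilon>0. \tag{1}$$
It asserts that the redundancy of SPM is $O(n^{-\nu})$ for some $0<\nu<\frac12$. Its authors expected a slower decay for $\alpha<\frac12$, and they asked for the best possible redundancy over mixing sources. We obtain three results.

- Suppose that the best symbols are identified, with a margin, by a bounded context. Then we find matching upper and lower bounds (Theorem 1). The exponent can exceed $\frac12$, and it improves as $\alpha$ decreases. For small $\alpha$ the expected total number of excess errors is finite.
- For any mixing source and any $\alpha$, SPM has polynomial redundancy if and only if $\gamma(k)$ decays exponentially (Theorem 2).
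- No predictor has polynomial redundancy on all sources satisfying (1). Thus the theorem of [8] is false in its stated generality. The minimax rate is $1/\sqrt{\log n}$ (Theorem 3).

Several earlier results are close to ours. Redundancy $O(1/n)$ was obtained with other predictors by Merhav, Feder and Gutman [10] for Markov sources of known order, and by Weinberger, Rissanen and Feder [14] for tree sources. Predictors consistent for all ergodic sources are given, for example, in [5]. Context selection for individual sequences is studied in [15].

Sharan, Kakade, Liang and Valiant [13] showed that a window of length $k$ loses $O(1/\sqrt k)$ when the past and the future have finite mutual information (cf. also [6]). Our Lemma 6 is their argument. Lower bounds for predictors confined to a window appear in [13] and in Park and Tu [11]. The lower bounds of Theorem 3 apply to predictors that see the entire past but do not know the source.

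Section 2 defines the predictor and states the theorems. Section 3 contains the proofs.

## 2 Main Results

### 2.1 The Predictor

Let $S_k=X_{n-k+1}^n$, and let $N_m(w)$ be the number of occurrences of $w$ in $X_1^m$, overlaps included. Fix $0<\alpha<1$. The SPM predictor has three steps.

1. Find the largest $D_n\ge 0$ such that $S_{D_n}$ occurs in $X_1^{n-1}$.
2. Take the *context* $W_n=S_{k_n}$, where $k_n=\lceil\alpha D_n\rceil$. Its earlier occurrences are the *markers*.
3. Predict the symbol $a$ that maximizes $N_n(W_na)$. Ties are broken by a fixed ordering of $\mathcal A$.

### 2.2 Redundancy for Discriminant Sources

We extend the source to all integer times. Logarithms are natural unless a base is shown. A word is *admissible* if its probability is positive, and all sums over words run over admissible words.

**(MX) Mixing source.** Let $\psi(g)$, $g\ge1$, be the least number such that
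$$|\Pr\{A\cap B\}-\Pr\{A\}\Pr\{B\}|\le\psi(g)\Pr\{A\}\Pr\{B\}$$
whenever $A$ depends on $X_{-\infty}^0$ and $B$ on $X_g^\infty$. The source is *mixing* if $\psi(1)<\infty$ and $\psi(g)\to0$. We exclude constant sources, so $p_{\max}:=\max_aP(a)<1$.

**(D) Discriminant source.** There are $\ell_0\geq 1$ and $\delta>0$ with the following property. For every admissible $w$ with $|w|\ge \ell_0$, the set $B(w)$ of maximizers of $P(\cdot|w)$ depends only on the last $\ell_0$ symbols of $w$, and
$$P(b|w)-P(a|w)\ge\delta\qquad\text{for } b\in B(w),\ a\notin B(w).$$
Such a source is *nondegenerate* if $P(v_0a)>0$ for some $v_0\in\mathcal A^{\ell_0}$ and $a\notin B(v_0)$.

Markov sources of every order satisfy (D), even with ties. So do sources of infinite memory whose conditional law is continuous in the past and always has a unique maximizer, by compactness.

For $0\le t\le2$ put
$$Z_k(t)=\sum_{|w|=k}P(w)^t,\qquad \Lambda(t)=\lim_{k\to\infty}\frac1k\log Z_k(t).$$
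The Rényi entropies of [8] are $h_b=-\Lambda(1+b)/b$. By Lemma 1 below, $\Lambda$ is continuous, convex and strictly decreasing, with $\Lambda(1)=0$. Define
$$\alpha_c=\frac{-\Lambda(2)}{\Lambda(0)-\Lambda(2)}\in\left(0,\tfrac12\right].$$
For $\alpha>\alpha_c$, let $\nu\in(0,1)$ be the unique solution of
$$\alpha\Lambda(1-\nu)+(1-\alpha)\Lambda(2)=0. \tag{2}$$
For $\alpha\le\alpha_c$, let $\nu=1$.

**Theorem 1** *Apply SPM to a nondegenerate discriminant mixing source.*

*(i) If $\alpha>\alpha_c$, then $\rho_n=\Theta(n^{-\nu})$ and $r_n=\Theta(n^{-\nu})$.*

*(ii) If $\alpha=\alpha_c$, then $r_n=O(n^{-1}\log n)$. This order is exact if $P(w)\ge e^{-C|w|}$ for some $C$ and all admissible $w$, as holds for Markov sources.*

*(iii) If $\alpha<\alpha_c$, then $0<\sum_n\rho_n<\infty$, so that $r_n=\Theta(1/n)$.*

*The upper bounds hold for degenerate sources as well.*

**Example:** *A Binary Memoryless Source.* For symbol probabilities $0.6$ and $0.4$ we have $\Lambda(t)=\log(0.6^t+0.4^t)$ and $\alpha_c\approx0.485$. Equation (2) gives $\nu\approx0.11$ at $\alpha=0.9$ and $\nu\approx0.64$ at $\alpha=0.6$. At $\alpha=0.4$ the redundancy is $\Theta(1/n)$. ∎

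### 2.3 Redundancy for General Mixing Sources

**Theorem 2** *For every mixing source and every $0<\alpha<1$ there are $\kappa,\varepsilon>0$ such that SPM satisfies*
$$\tfrac12\gamma(\lceil\kappa\log n\rceil)-O(n^{-\varepsilon})\ \le\ \rho_n\ \le\ V\gamma\left(\left\lfloor\tfrac\alpha2\log_Vn\right\rfloor\right)+O(n^{-\nu/8}). \tag{3}$$
*Consequently, $r_n=O(n^{-c})$ for some $c>0$ if and only if $\gamma(k)=O(e^{-c'k})$ for some $c'>0$. In all cases $r_n=o(1/\sqrt{\log n})$.*

Let $\Psi$ be a finite nonincreasing function tending to zero. Let $\mathcal M(\Psi)$ be the class of sources over $\mathcal A$ with $\psi\le\Psi$ and $p_{\max}\le\frac12$.

**Theorem 3** *(i) If $V\ge12$ and $\Psi(1)\ge7$, then*
$$\inf_{\text{predictors}}\ \sup_{P\in\mathcal M(\Psi)}r_n=\Theta\left(1/\sqrt{\log n}\right).$$
*This holds even if $\Psi(g)=0$ for all $g\ge2$. SPM attains this order for every $\alpha$.*

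*(ii) Let $V\ge8$, let $\Psi$ be positive, and let $\varepsilon_n\to0$. For every predictor there is a single source in $\mathcal M(\Psi)$ with $r_n\ge\varepsilon_n/\log n$ for infinitely many $n$.*

**Remark.** Part (ii), with $\Psi(g)=e^{-g}$ and $\varepsilon_n=1/\log n$, contradicts Theorem 1 of [8]. The proof there treats the symbols after the markers as samples from $P(\cdot|X_1^n)$. But they share only a context of logarithmic length with the present, and $\gamma$ in (3) measures the resulting loss. For a single source with a prescribed mixing rate, we leave open the gap between $1/\log n$ and $1/\sqrt{\log n}$.

## 3 Proof of the Main Results

Below, $c$ and $C$ are positive constants that may vary between occurrences. They may depend on the source and on $\alpha$, but not on $n$ or on the words involved. We write $x\asymp y$ for $cy\le x\le Cy$.

### 3.1 A Guide to the Proof

On a discriminant source, the vote is reliable unless the context $w$ is *rare*, meaning that $nP(w)$ is bounded. To select $w$, SPM must find a copy of a longer suffix $uw$, which has probability about $nP(u)^2P(w)^2$. Summing over $u$ and over rare $w$ leads to (2). We allow markers to overlap, and this removes the restriction $\alpha>\frac12$.

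Sections 3.2 and 3.3 evaluate this sum up to constant factors, and Section 3.4 deduces Theorem 1. Section 3.5 replaces (D) by a stopping argument in the length of the context. Section 3.6 constructs the sources of Theorem 3.

### 3.2 Words of a Mixing Source

Put $K=1+\psi(1)$. Fix $g$ such that $\psi(g)\le\frac12$ and $(1+\psi(g))p_{\max}<1$, and put $\theta=((1+\psi(g))p_{\max})^{1/g}$. For nonnegative functions $F_1,\dots,F_j$ of the symbols in disjoint intervals, (MX) gives
$$\mathbf E[F_1\cdots F_j]\le K^{j-1}\mathbf EF_1\cdots\mathbf EF_j. \tag{4}$$
If two intervals are separated by at least $g$ symbols, it also gives
$$\mathbf E[F_1F_2]\ge\tfrac12\mathbf EF_1\,\mathbf EF_2. \tag{5}$$
In particular, any words $u,v$ have a *connector* $z\in\mathcal A^g$ with $P(uzv)\ge P(u)P(v)/(2V^g)$.

The next two lemmas use standard arguments (cf. [9] and [3], respectively).

**Lemma 1** *We have $P(w)\le\theta^{|w|}$, and $Z_k(t)\asymp e^{k\Lambda(t)}$ uniformly for $0\le t\le2$. The function $\Lambda$ is continuous and convex, and $\Lambda(t+s)\le\Lambda(t)+s\log\theta$ for $s\geq0$.*

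**Proof.** For the first claim, keep every $g$th symbol of $w$ and apply (MX). By (4), $Z_{k+l}\le K^2Z_kZ_l$. Connectors give $Z_{k+g+l}\ge cZ_kZ_l$. Thus $K^2Z_k$ is submultiplicative and $cZ_{k-g}$ is supermultiplicative. By Fekete's lemma, $\Lambda$ exists and $cZ_{k-g}\le e^{k\Lambda}\le K^2Z_k$. Since $|\Lambda|\le\log V$, the second claim follows.

Hence $\Lambda$ is a uniform limit of continuous convex functions. Finally, $Z_k(t+s)\le\theta^{ks}Z_k(t)$. ∎

**Lemma 2** *For each fixed $\lambda>0$ and all nonempty admissible $w$,*
$$\mathbf Ee^{-\lambda N_m(w)}\le Ce^{-cmP(w)}. \tag{6}$$
*Moreover, for $1\le d\le n/2$ and $p\ge1$,*
$$\Pr\{\text{a copy of }S_d\text{ ends at }n-p\}\le K\theta^d,\qquad \Pr\{D_n\ge d\}\le Kn\theta^d, \tag{7}$$
$$\Pr\{D_n<d\}\le C\sum_{|w|=d}P(w)e^{-cnP(w)}\le CV^d/n. \tag{8}$$

**Proof.** Let $l=\lceil1/P(w)\rceil$, and let $T$ count the occurrences of $w$ that start in $[1,l]$. Then $1\le\mathbf ET\le2$. Two given occurrences at distance $j$ have joint probability at most $KP(w)\theta^j$ if $j<|w|$, and at most $KP(w)^2$ otherwise. Hence $\mathbf ET^2\le C$ and $\Pr\{T>0\}\ge(\mathbf ET)^2/\mathbf ET^2\ge c$.

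Cut $[1,m]$ into blocks of length $l+|w|+g$, which is at most $C/P(w)$ by Lemma 1. Call a block successful if $w$ starts in its first $l$ positions. By (5), each block succeeds with probability at least $c/2$, whatever the outcomes of the earlier blocks. This proves (6).

If a copy of $S_d$ ends at $n-p$, then $S_d$ equals a word determined by $X_1^{n-d}$ and $p$. So (4) and Lemma 1 give (7). If $D_n<d$, then $N_{n-d}(S_d)=0$, so (4) and (6) give (8). ∎

### 3.3 Rare Contexts

Put $\Lambda_*=\Lambda(1-\nu)>0$, and define
$$\mu(w)=P(w)^{1-\nu}e^{-|w|\Lambda_*},\qquad \sigma=-\Lambda_*-(1/\alpha-1)\Lambda(2).$$
Then $\sigma=0$ for $\alpha\ge\alpha_c$, and $\sigma>0$ for $\alpha<\alpha_c$. Lemma 1 gives $\sum_{|w|=k}\mu(w)\asymp1$. It also shows that, whenever $j=(1/\alpha-1)|w|+O(1)$,
$$nP(w)^2Z_j(2)\asymp n^{-\nu}e^{-\sigma|w|}\mu(w)\,(nP(w))^{1+\nu}. \tag{9}$$
The weights $\mu$ are the usual Gibbs weights (cf. [2]). We need their sums over words of a given probability rather than a given length.

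**Lemma 3** *(a) For every $y>0$, $\ \sum_{y/2<P(w)\le y}\mu(w)\le C$.*

*(b) If $\nu<1$, there is $\Delta\ge2$ such that $\sum_{y/\Delta<P(w)\le y}\mu(w)\ge c$ for all $0<y<1$.*

*(c) Fix a word $u$ and $k\geq2$. Call $w\in\mathcal A^k$* repetitive after $u$ *if some subword of $w$ of length $\lfloor k/2\rfloor$ occurs twice in $uw$. Such words have total weight at most $C(|u|+k)^2e^{-k\Lambda_*/2}$.*

**Proof.** By (4), connectors and Lemma 1, for $M\ge|w|+g$,
$$\mu(w)\asymp\sum_{|x|=M,\ x\text{ begins with }w}\mu(x). \tag{10}$$
Also, both $P(wv)$ and $P(vw)$ are at most $K\theta^{|v|}P(w)$. Therefore, for fixed $\Delta$ and uniformly in $y$,
$$\text{a word has }O(1)\text{ prefixes and suffixes with probability in }(y/\Delta,y]. \tag{11}$$

(a) The sum has finitely many terms. Apply (10) with $M$ large, and then (11).

(b) Consider the words $wa$ with $P(wa)\le y<P(w)$. Every long admissible word has exactly one such prefix, so by (10) their total weight is at least a constant $c_0>0$. Those with $P(wa)\le y/\Delta$ have weight at most
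$$V\sum_{P(w)>y}\mu(w)\left(\frac{y}{\Delta P(w)}\right)^{1-\nu}\le C\Delta^{\nu-1}\sum_{j\ge0}2^{-j(1-\nu)},$$
by (a). This is below $c_0/2$ for large $\Delta$.

(c) The subword has an occurrence inside $w$ that is preceded by another occurrence in $uw$. Fix these two positions, and write $w=w_1w_2w_3$ with $w_2$ the later occurrence. Then $uw_1$ determines $w_2$, symbol by symbol, and $P(w)\le KP(w_1)P(w_3)$. Summing over $w_1$ and $w_3$ with Lemma 1 gives weight at most $Ce^{-|w_2|\Lambda_*}$. There are at most $(|u|+k)^2$ pairs of positions. ∎

A *match* is a triple $(u,w,p)$ such that $d=|uw|\ge1$, $|w|=\lceil\alpha d\rceil$ and $1\le p\le n-d$. Let $E(u,w,p)$ be the event that copies of $uw$ end at both $n$ and $n-p$. Put
$$q(u,w,p)=\begin{cases}P(uw)^2&\text{if }p\ge d,\\ \Pr\{E(u,w,p)\}&\text{if }p<d.\end{cases}$$
In both cases $\Pr\{E(u,w,p)\}\le Kq(u,w,p)$.

**Lemma 4** *There are numbers $\omega(w)\ge0$, independent of $n$, with $\sum_w|w|^3\omega(w)\le C$ and*
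$$\sum_{u,p}q(u,w,p)\le Cn^{-\nu}e^{-\sigma|w|}\mu(w)(nP(w))^{1+\nu}+P(w)\omega(w). \tag{12}$$
*Consequently, for $1\le L<n$,*
$$\Pr\{nP(W_n)\le L\}\le CL^2n^{-\nu}. \tag{13}$$

**Proof.** Let $k=|w|$. The possible lengths satisfy $(k-1)/\alpha<d\le k/\alpha$, so there are $O(1)$ of them. For each $d$, the terms with $p\ge d$ sum to at most $K^2nP(w)^2Z_{d-k}(2)$, and (9) applies.

If $p<d$, the last $d+p$ symbols form a word $xuw$ of period $p$, where $|x|=p$. Thus $x$ determines both $u$ and $w$, and $q\le K^2P(x)\theta^{d-k}P(w)$. Define $\omega(w)$ as the sum of $K^2P(x)\theta^{d-k}$ over all triples $(d,p,x)$ that yield $w$. Then
$$\sum_{|w|=k}\omega(w)\le Ck\,\theta^{(1/\alpha-1)k},$$
which proves the first assertion.

If $nP(W_n)\le L<n$, then $W_n$ is nonempty and some event $E(u,W_n,p)$ occurs. Sum (12) over the words with $nP(w)\le L$, using Lemma 3(a) on dyadic ranges. The result is at most $CL^{1+\nu}n^{-\nu}+CL/n$. ∎

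### 3.4 Finishing the Proof of Theorem 1

For $n\ge\ell_0$, let $\mathcal E_n=\{\hat X_{n+1}\notin B(X_1^n)\}$. By (D),
$$\delta\Pr\{\mathcal E_n\}\le\rho_n\le\Pr\{\mathcal E_n\}.$$

**Lemma 5** *Let $w$ be admissible with $|w|\ge\ell_0$, and let $b\in B(w)$, $a\notin B(w)$. For an interval $I$, let $T(I)$ be the number of occurrences of $wa$ inside $I$ minus that of $wb$. Then*
$$\mathbf Ee^{\delta T(I)/2}\le Ce^{-c|I|P(w)}.$$

**Proof.** Take $I=[1,m]$ and reveal the symbols in order. After an occurrence of $w$, the increment $\xi$ of $T$ lies in $[-1,1]$ and has conditional mean at most $-\delta$. By Hoeffding's lemma, the conditional mean of $e^{\delta\xi}$ is at most $e^{-\delta^2/2}$. All other increments vanish. Hence
$$\mathbf E\exp\left(\delta T(I)+\tfrac12\delta^2N_{m-1}(w)\right)\le1.$$
By the Cauchy–Schwarz inequality, $\mathbf Ee^{\delta T(I)/2}\le(\mathbf Ee^{-\delta^2N_{m-1}(w)/2})^{1/2}$. Now use (6). ∎

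**Upper bounds.** By (7) and (8), we have $\ell_0/\alpha\le D_n\le n/4$ except with probability $Ce^{-cn}$. Fix a match $(u,w,p)$ with $d$ in this range, and fix $b\in B(w)$. Removing the two copies of $uw$ from $[1,n]$ leaves intervals $I_1,I_2$, possibly empty, of total length at least $n/2$.

Let $\chi(w)\ge1$ be the length of $w$ divided by its least period. Distinct occurrences of $w$ start at least one period apart, and $d\le|w|/\alpha$. So at most $C\chi(w)$ occurrences of $wa$ meet the removed copies. If $W_n=w$ and SPM predicts $a\notin B(w)$, it follows that
$$T(I_1)+T(I_2)\ge-C\chi(w).$$
Markov's inequality, (4) and Lemma 5 now give
$$\begin{aligned}\Pr\{E(u,w,p),\,W_n=w,\,\mathcal E_n\}&\le Cq(u,w,p)\min\{1,e^{C\chi(w)-cnP(w)}\}\\&\le Cq(u,w,p)\,\chi(w)^3\varphi(nP(w)),\end{aligned}$$
where $\varphi(x)=\min\{1,x^{-3}\}$. The last step follows by treating the cases $cnP(w)\ge2C\chi(w)$ and $cnP(w)<2C\chi(w)$ separately. By (12),
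$$\rho_n\le Ce^{-cn}+C\sum_w\chi(w)^3\varphi(nP(w))\left[n^{-\nu}e^{-\sigma|w|}\mu(w)(nP(w))^{1+\nu}+P(w)\omega(w)\right]. \tag{14}$$

A word with $\chi(w)\ge2$ is repetitive after the empty word. Since $\chi(w)\le|w|$, Lemma 3(c) gives $\sum_{\chi(w)\ge2}\chi(w)^3\mu(w)<\infty$. Therefore Lemma 3(a) and the bound $\sum_{|w|=k}\mu(w)\le C$ remain true with $\chi^3\mu$ in place of $\mu$. Using also $P(w)\varphi(nP(w))\le1/n$, we get
$$\rho_n\le Cn^{-\nu}\sum_{j\in\mathbb Z}2^{j(1+\nu)}\varphi(2^j)+C/n\le Cn^{-\nu}.$$
This proves the upper bounds in (i) and (ii).

In case (iii), $\nu=1$ and $\sigma>0$. Comparison with an integral shows that $\sum_ny\varphi(ny)\le2$ and $\sum_nny^2\varphi(ny)\le2$ for every $y>0$. Summing (14) over $n$ gives
$$\sum_n\rho_n\le C+C\sum_ke^{-\sigma k}<\infty.$$

**Lower bounds.** We construct sequences in which there is only one marker, followed by a wrong symbol. Take $v_0$ and $a$ from the definition of nondegeneracy.

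For an admissible $v$, choose a connector $z$ between $v$ and $v_0a$, and put
$$w=vzv_0,\qquad k=|w|,\qquad d=\lceil k/\alpha\rceil+g.$$
The map $v\mapsto w$ is injective, and $\mu(w)\asymp\mu(v)$. For each admissible $u$ of length $d-k-g$, choose a connector $z'$ between $u$ and $wa$, and put $x=uz'w$. Then $|x|=d$ and
$$P(x)\ge P(xa)\ge cP(u)P(v).$$

Call $(u,v)$ *bad* if $w$ is repetitive after $uz'$, and *good* otherwise. Let $\beta(v)$ be the fraction of $Z_{d-k-g}(2)$ contributed by those $u$ for which $(u,v)$ is bad. Apply Lemma 3(c) for each $u$ and each of the $V^g$ possible connectors. This bounds the sum of $\mu(v)\beta(v)$ over the words $v$ of one length by $Ck^2e^{-k\Lambda_*/2}$. Hence
$$\sum_v\mu(v)\beta(v)<\infty. \tag{15}$$

Let $\eta=1/(8K^2)$. Take $\Delta$ from Lemma 3(b) if $\nu<1$, and take $\Delta=2$ otherwise. Put
$$\mathcal V_n=\{v:\ \eta/\Delta<nP(v)\le\eta\}.$$
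The lengths of these words are $O(\log n)$, and they tend to infinity uniformly.

Fix a good pair with $v\in\mathcal V_n$, and an integer $i\in[n/4,n/2]$. By (5), for large $n$ the event
$$F=\{X_i^{i+d}=xa,\ X_{n-d+1}^n=x\}$$
has probability at least $\frac12P(xa)P(x)$. It fixes two blocks and plants one occurrence of $w$ in each. Let $F'\subset F$ be the event that $X_1^n$ contains no further occurrence. There are two ways for $F'$ to fail.

- A further occurrence avoids both blocks. By (4), this happens together with $F$ with probability at most $K^2nP(w)P(xa)P(x)\le\frac18P(xa)P(x)$.
- A further occurrence meets a block. The pair is good, so fewer than $\lfloor k/2\rfloor$ of its symbols lie in that copy of $x$. Hence at least $k/2$ consecutive symbols of it lie outside both blocks. The joint probability with $F$ is at most $Cd\,\theta^{k/2}P(xa)P(x)$.

Thus $\Pr\{F'\}\ge\frac14P(xa)P(x)$ for large $n$.

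On $F'$ we have $D_n\ge d$, so $W_n$ ends with $w$. There is at least one marker, and every marker must end at $i+d-1$. Therefore SPM predicts $a$, and $F'\subset\mathcal E_n$.

A given $X_1^n$ belongs to only $O(1)$ of the events $F'$. Indeed, $v$ is a suffix of $X_1^{n-g-\ell_0}$, so (11) leaves $O(1)$ choices for it, and each choice determines $u$ and $i$. Summing over $u,v,i$ and applying (9), we obtain for large $n$
$$\rho_n\ge cn^{-\nu}\sum_{v\in\mathcal V_n}e^{-\sigma|v|}\mu(v)(1-\beta(v)). \tag{16}$$

In case (i), Lemma 3(b) and (15) show that the sum is at least $c-o(1)$.

In case (ii), $\sum_{j:\,v\in\mathcal V_j}1/j\ge c$ for every sufficiently long $v$. Under the additional hypothesis, all these $j$ are at most $n$ when $|v|\le c'\log n$, for a small $c'>0$. The words of each length have weight $\asymp1$. Thus (15) and (16) give $\sum_{j\le n}\rho_j\ge c\log n-C$.

In case (iii), (15) and $\sum_v\mu(v)=\infty$ show that $\beta(v)<1$ for infinitely many $v$. So some $\rho_n$ is positive. Theorem 1 is proved. ∎

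### 3.5 Proof of Theorem 2

**Lemma 6** (cf. [13]) *There are numbers $e_k=o(k^{-1/2})$ with $e_k\le\sqrt{2\log K/(k+1)}$ such that $\gamma(k)\le e_k$ and*
$$\mathbf E\|P(\cdot|S_n)-P(\cdot|S_k)\|_1\le e_k\qquad(n\ge k).$$

**Proof.** The entropies $H_k=H(X_0|X_{-k}^{-1})$ decrease to a limit $h$. By the chain rule and (4),
$$\sum_{k=0}^{l-1}(H_k-H_{k+m})=I(X_{-m}^{-1};X_0^{l-1})\le\log K.$$
Hence $\sum_k(H_k-h)\le\log K$. By monotonicity, $e_k=\sqrt{2(H_k-h)}$ has the stated size. Pinsker's inequality gives the bound on the expected distance. That expected distance is at least $\pi_k^*-\pi_n^*$, so $\gamma(k)\le e_k$. ∎

The next lemma uses Ibragimov's doubling argument [7].

**Lemma 7** *For each fixed $\zeta>0$ and every function $f$ of $k+1$ symbols,*
$$\mathbf{Var}\sum_{i=1}^mf(X_i^{i+k})\le C(k+1)^2m^{1+\zeta}\,\mathbf Ef^2.$$

**Proof.** Choose $g'$ with $1+\psi(g')\le2^\zeta$. By (MX), functions of intervals at distance at least $g'$ have correlation at most $\psi(g')$. Let $s(m)$ be the largest standard deviation of a sum of at most $m$ consecutive terms. A sum of at most $2m$ terms splits into two such sums at distance $g'$, together with at most $k+g'$ middle terms. Therefore
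$$s(2m)\le2^{(1+\zeta)/2}s(m)+(k+g')\sqrt{\mathbf Ef^2}.$$
Iterate, starting from $s(1)\le\sqrt{\mathbf Ef^2}$. ∎

Put $\kappa=2/\log(1/\theta)$, $k_0=\lfloor\frac\alpha2\log_Vn\rfloor$ and $k_1=\lceil\kappa\log n\rceil$, with $n$ large. By (7) and (8),
$$\Pr\{k_0\le k_n\le D_n<k_1\}=1-O(n^{-1/2}). \tag{17}$$

**Upper bound.** Since $\Lambda(1-\nu)\le\nu\log V$ and $\Lambda(2)\le\log\theta$, we have
$$\nu\ge\nu_0:=\min\left\{1,\frac{(1-\alpha)\log(1/\theta)}{\alpha\log V}\right\}.$$
Set $L=n^{3\nu/7}$, $\lambda=n^{-\nu/7}$ and $\zeta=\nu_0/200$.

Consider a word $w$ of length $k\le k_1$ with $nP(w)>L$, and symbols $a,b$ with $P(b|w)-P(a|w)>\lambda$. If $N_n(wa)\ge N_n(wb)$, then
$$N_{n-k}(wb)-N_{n-k}(wa)\le k\le nP(w)\lambda/4.$$
The left side has mean at least $nP(w)\lambda/2$. By Lemma 7 and Chebyshev's inequality, the displayed event has probability at most $C(k+1)^2n^\zeta/(L\lambda^2)$. It depends only on $X_1^{n-k}$. So by (4), requiring also $S_k=w$ multiplies the bound by $KP(w)$.

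Sum over $w,a,b$, and use (13) and (17). Outside an event of probability $O(n^{-\nu/8})$, we then have
$$k_n\ge k_0\quad\text{and}\quad\max_bP(b|W_n)-P(\hat X_{n+1}|W_n)\le\lambda. \tag{18}$$

Let $b^*$ be the first maximizer of $P(\cdot|S_{k_0})$, and put $G=\max_aP(a|S_n)-P(b^*|S_n)$. Then $\mathbf EG=\pi_{k_0}^*-\pi_n^*\le\gamma(k_0)$. For each symbol $a$,
$$M_k^a=P(b^*|S_k)-P(a|S_k),\qquad k_0\le k\le n,$$
is a martingale in $k$, and $M_n^a\ge-G$.

Let $A_a$ be the event that $a\ne b^*$ and $M_k^a\le\lambda$ for some $k$. Stopping at the first such $k$ gives $\mathbf E[M_n^a1_{A_a}]\le\lambda$. Hence
$$\mathbf E[(M_n^a)^+1_{A_a}]\le\lambda+\mathbf E[G\,1\{a\ne b^*\}].$$
Under (18), the prediction is either $b^*$ or a symbol $a$ for which $A_a$ occurs. Thus
$$\rho_n=\mathbf EG+\mathbf EM_n^{\hat X_{n+1}}\le V\,\mathbf EG+V\lambda+O(n^{-\nu/8}),$$
which is the upper bound in (3).

This bound is uniform on $\mathcal M(\Psi)$. Indeed, we may define $K,g,\theta,g'$ with $\Psi$ and $\frac12$ in place of $\psi$ and $p_{\max}$. The constants in (13), (17) and Lemma 7 depend only on these numbers, $V$ and $\alpha$. With Lemma 6 and $\nu\ge\nu_0$, we conclude that
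$$\sup_{P\in\mathcal M(\Psi)}\rho_n=O(1/\sqrt{\log n}). \tag{19}$$

**Lower bound.** Let $\varepsilon=\alpha\log(1/\theta)/(6\log V)$. Then $\theta^{k_0}=O(n^{-3\varepsilon})$, and $\varepsilon<\frac16$ because $\theta\ge1/V$. Put $m=\lceil n^{2\varepsilon}\rceil$ and $n'=n-m-g$.

Let $\widetilde X$ be the output of SPM when matches are capped at length $k_1$ and all copies and votes are taken from $X_1^{n'}$. It is a function of $X_1^{n'}$ and $S_{k_1}$. On the event in (17) it equals $\hat X_{n+1}$, unless a copy of $S_{k_0}$ ends in $[n',n-1]$. By (7), therefore, $\Pr\{\widetilde X\ne\hat X_{n+1}\}=O(n^{-\varepsilon})$.

Put $Q_j(a)=\max_bP(b|S_j)-P(a|S_j)\ge0$. By Lemma 6,
$$\rho_n=\mathbf EQ_n(\hat X_{n+1})\ge\mathbf EQ_m(\widetilde X)-2e_m-O(n^{-\varepsilon}).$$
Now $Q_m(\widetilde X)$ is a nonnegative function of $X_1^{n'}$ and $S_m$. By (5), its mean is at least half of what it would be if these two blocks were independent. For each fixed value of the first block, $\widetilde X$ is a function of $S_{k_1}$ alone. Hence
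$$\mathbf EQ_m(\widetilde X)\ge\tfrac12(\pi_{k_1}^*-\pi_m^*)\ge\tfrac12(\gamma(k_1)-e_m).$$
As $e_m=O(n^{-\varepsilon})$, this proves (3).

Since $\gamma$ is nonincreasing, averaging gives $r_n\ge\frac12\gamma(\lceil\kappa\log n\rceil)-O(n^{-\varepsilon})$. So polynomial decay of $r_n$ forces exponential decay of $\gamma$. The converse follows by averaging the upper bound in (3). The same averaging and Lemma 6 give $r_n=o(1/\sqrt{\log n})$. ∎

### 3.6 Proof of Theorem 3

Both constructions attach independent unknown signs to contexts that the predictor has not yet seen, a familiar device (cf. [12]). We mask these signs by parities, so that a single missing symbol erases them. Throughout, the $U_t$ are independent uniform signs.

**Part (i).** The upper bound follows from (19). For the lower bound we hide a sign behind products of neighboring variables. A related encoding by differences is used in [11].

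*The source.* Put $\ell=\lceil3\log_2n\rceil$, $p=1/(5\ell)$ and $\varepsilon=\sqrt{p/50}$. Let the $R_t$ be i.i.d. on $\{0,1,\#\}$ with probabilities $\frac{1-p}2,\frac{1-p}2,p$. Let the $\xi_t$ be i.i.d. signs with mean $\varepsilon$. The sequences $R,U,\xi$ are independent.

Fix a function $f$ from binary words to signs. If $R_t=\#$, let $s$ be the previous time with $R_s=\#$, call $R_{s+1}^{t-1}$ the *label* of $t$, and put
$$F_t=f(R_{s+1}^{t-1})\,U_sU_{s+1}\cdots U_{t-1}.$$
Otherwise put $F_t=1$. The source is
$$X_t=(R_t,U_t,Y_t),\qquad Y_t=\xi_{t-1}\xi_tF_t.$$
It is stationary, uses twelve letters, and has $p_{\max}\le\frac14$.

*Mixing.* Let $t_1$ be the first positive time with $R_{t_1}=\#$. Then $X_1^\infty=\Phi(T,\xi_0,F_{t_1})$ for some function $\Phi$, where $T=(R_t,U_t,\xi_t)_{t\ge1}$. The sign $F_{t_1}$ contains the factor $U_0$, which appears in none of $T$, $\xi_0$ and $X_{-\infty}^{-1}$. These four objects are therefore independent, and $\psi(2)=0$.

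Moreover, $T$ is independent of $X_{-\infty}^0$, and each value of $(\xi_0,F_{t_1})$ has probability at least $\frac18$. So for every measurable set $A$,
$$\Pr\{X_1^\infty\in A\,|\,X_{-\infty}^0\}\le\sum_{s,s'=\pm1}\Pr\{\Phi(T,s,s')\in A\}\le8\Pr\{X_1^\infty\in A\}.$$
Thus $\psi(1)\le7$, and the source lies in $\mathcal M(\Psi)$ for every $f$.

*Redundancy.* Draw the values of $f$ independently and uniformly, and let $n/2\le i\le n$. Let $\mathcal G$ be generated either by $X_1^i$ or by $(X_1^i,f)$. Given $\mathcal G$, a next symbol $(r,u,y)$ with $r\ne\#$ has probability
$$\tfrac{1-p}8\left(1+y\varepsilon\,\mathbf E[\xi_i|\mathcal G]\right).$$
A symbol with $r=\#$ has probability at most $p/2\le(1-p)/8$. Hence, for any predictor, the mean of $\rho_i$ over $f$ is at least
$$\frac{(1-p)\varepsilon}8\Big(\mathbf E\big|\mathbf E[\xi_i|X_1^i,f]\big|-\mathbf E\big|\mathbf E[\xi_i|X_1^i]\big|\Big). \tag{20}$$

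With probability $1-o(1)$, some $\#$ appears in $[1,n/4]$. Then $X_1^i$ and $f$ determine $\xi_{t-1}\xi_t$ for $n/4<t\le i$, and hence $\xi_i\sum_{n/4<t\le i}\xi_t$. The sum is positive with probability $1-O(1/(n\varepsilon^2))$. So the first expectation in (20) is $1-o(1)$.

For the second expectation, let $\tau$ be the last time up to $i$ with $R_\tau=\#$. Let $\mathcal N$ be the event that $\tau\ge1$ and no other time in $[1,i]$ has the same label. The label is shorter than $\ell$ with probability at most $\ell p$. Repeating a longer label requires two disjoint equal binary windows of length $\ell$. Thus
$$\Pr\{\mathcal N^c\}\le(1-p)^{n/2}+\ell p+n^22^{-\ell}=\tfrac15+o(1).$$

On $\mathcal N$, reveal $R$, $U$, all $\xi_t$ with $t<\tau$, and all values of $f$ except the one at the label of $\tau$. That missing value makes $Y_\tau$ a uniform sign, independent of $\xi$ and of what was revealed. The remaining data give only the vector $(\xi_\tau,\dots,\xi_i)$ up to a common sign.

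Given $R$, let $j=i-\tau+1$ and let $Q$ be the product law of this vector. The mean absolute conditional expectation of $\xi_i$ is then
$$\frac12\sum_x|Q(x)-Q(-x)|\le\sum_x|Q(x)-2^{-j}|\le\varepsilon\sqrt{2j}.$$
The last step is Pinsker's inequality, since the divergence of $Q$ from the uniform law is at most $j\varepsilon^2$. Revealing information can only increase the expectation in question, and $\mathbf Ej=1/p$. So the second expectation in (20) is at most
$$\Pr\{\mathcal N^c\}+\varepsilon\sqrt{2/p}\le\tfrac25+o(1).$$
These estimates are uniform in $i$. Summing (20), we find an $f$ with $r_n\ge c\varepsilon\ge c'/\sqrt{\log n}$, where $c$ and $c'$ are absolute constants.

**Part (ii).** *The source.* We choose numbers $q_j>0$ and integers $5\le m_1<m_2<\cdots$, and we write $l_j=2^{m_j-1}$ and $n_j=2^{l_j/2}$. Start with $q_1=\min\{1,\Psi(1)\}/100$. Given $q_j$, take $m_j$ so large that $\varepsilon_{n_j}\le q_j/1000$. Then put
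$$q_{j+1}=\min\{q_j/2,\ \Psi(l_j+1)/100\}.$$

Let $\mathcal C_j$ consist of the binary words of length $l_j$ of the form $1v10^{m_j}$, where $v$ does not contain $0^{m_j}$. This is a classical synchronizing code (cf. [4]). Two occurrences of its words cannot overlap, since each word begins with $1$ and contains $0^{m_j}$ only at its end. A uniform word of length $l_j$ belongs to $\mathcal C_j$ with probability at least
$$2^{-m_j-2}(1-l_j2^{-m_j})=\frac1{16l_j}.$$

Now let the $R_t$ be independent fair bits, independent of $U$. Call $t$ *$j$-active*, with window $[t-l_j,t-1]$, if $R_{t-l_j}^{t-1}\in\mathcal C_j$. The run of zeros before $t$ shows that this holds for at most one $j$. Fix a sign $f(v)$ for every codeword $v$, and put
$$b_t=q_j\,f(R_{t-l_j}^{t-1})\,U_{t-l_j}\cdots U_{t-1}\quad\text{if }t\text{ is }j\text{-active}.$$
Put $b_t=0$ at inactive times. Given $R$ and $U$, let the $Y_t$ be independent signs with means $b_t$. The source $X_t=(R_t,U_t,Y_t)$ is stationary, uses eight letters, and has $p_{\max}\le\frac14$.

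*Mixing.* Let $g\ge2$ be arbitrary, and let $J$ be the least index with $l_J\ge g-1$. For a word $x$ on $[g,T]$ with third components $y_t$,
$$\Pr\{X_g^T=x\,|\,X_{-\infty}^0\}=8^{-|x|}\,\mathbf E'\prod_{t=g}^T(1+y_tb_t),$$
where $\mathbf E'$ averages over $(R_s,U_s)$ for $0<s<g$.

Write the product as $\Pi_1\Pi_2$, where $\Pi_1$ collects the active times whose windows contain time $1$. Then $\Pi_2$ is nonnegative and depends only on times $\ge2$. Each $j\ge J$ contributes at most one factor to $\Pi_1$, and smaller $j$ contribute none. Therefore
$$\Pi_1=\prod_{j\ge J}(1+s_jq_jU_1),$$
where the $s_j\in\{0,\pm1\}$ do not depend on $U_1$. This product is within $3q_{J+1}$ of $1+s_Jq_JU_1$, whose average over $U_1$ is $1$.

So the conditional probability of $x$ is within a factor $1\pm3q_{J+1}$ of $8^{-|x|}\mathbf E'\Pi_2$, which does not depend on the past. It follows that
$$\psi(g)\le7q_{J+1}\le\Psi(l_J+1)\le\Psi(g).$$
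For $g=1$, let $\Pi_1$ collect the windows that contain time $0$. Then $|\Pi_1-1|\le3q_1$, so $\psi(1)\le7q_1\le\Psi(1)$. Hence the source lies in $\mathcal M(\Psi)$ for every $f$.

*Redundancy.* Draw the signs $f(v)$ independently and uniformly. Let $l_j\le i\le n_j$, and condition on $i+1$ being $j$-active. This event is determined by $X_1^i$. Say that the predictor *fails* if the third component of its prediction differs from the sign of $b_{i+1}$. A failure costs $q_j/4$ in conditional redundancy.

Since codewords do not overlap, the current codeword was used at some time in $[1,i]$ with probability at most $n_j2^{-l_j}\le\frac14$. If it was not, its sign is independent of the data. The conditional probability of failure, averaged over $f$, is thus at least $\frac38$. Define
$$T_j(f)=\frac1{n_j}\sum_{i=l_j}^{n_j}\Pr\{\text{failure at }i+1\mid i+1\text{ is }j\text{-active},\,f\}.$$
Then $0\le T_j\le1$, and $\mathbf ET_j\ge\frac14$ because $l_j\le n_j/3$.

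By the reverse Fatou lemma, $\mathbf E\limsup_jT_j\ge\frac14$. So some $f$ has $T_j(f)\ge\frac15$ for infinitely many $j$. For this source and these $j$,
$$r_{n_j}\ge\frac{q_j}4\cdot\frac1{16l_j}\cdot\frac15\ge\frac{q_j}{1000\log n_j}\ge\frac{\varepsilon_{n_j}}{\log n_j}.$$
Theorem 3 is proved. ∎
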